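\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cond}[1]{\operatorname{cond}\left(#1\right)}
\newcommand{\fl}[1]{\operatorname{fl}\left(#1\right)}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\mach}{\mathbf{u}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}

\title{The Cost of Curbed Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hermes showed that the de Casteljau algorithm evaluates the
polynomials \(b_0[(1 - s) - 2^t s]^n\) with a relative error governed by the
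\(n\)th root of the condition number. We determine what this guarantee costs.
We work in the rounding model of his proof: the standard model, with rounding
that commutes with signed powers of two and with no overflow or underflow. We
consider finite algorithms that may branch and be nonlinear, but that never
divide by a quantity which vanishes with the coefficients. Any such algorithm
that gives the guarantee for infinitely many \(t\), with any constant, needs
\(n(n + 1)/2\) additions and \(n(n + 1)/2\) multiplications. A scaled
de Casteljau algorithm attains both counts up to \(\bigO{\log n}\) operations.
In the same model, subquadratic cost is possible exactly when the \(n\)th root
is raised to a power that tends to infinity, and linear cost forces a power
\(1 - o(1)\) of the full condition number. The multiplication count extends to
simplices. Allowing one division by a coefficient lowers the cost to
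\(\bigO{n}\).
\end{abstract}

\tableofcontents

\section{Introduction}

A polynomial \(p\) of degree \(n\) in Bernstein form can be evaluated with a
quadratic number of operations by the de Casteljau algorithm, or with a linear
number by the VS algorithm (\cite{SV86}) or the algorithm of Wo\'zny and Chudy
(\cite{WC20}). The usual error analysis gives little reason to pay the higher
price. Both de Casteljau and VS return a value \(\widehat{p}\) with
(\cite{MP99, Her18a})
\begin{equation}\label{general-bound}
\frac{|p(s) - \widehat{p}|}{|p(s)|} \leq \cond{p, s} \times \bigO{n \mach},
\end{equation}
where \(\mach\) is the unit round-off.

Hermes (\cite{Her18a}, Theorem 3.1) found a family on which the de Casteljau
algorithm does far better. For
\begin{equation}\label{family}
p(s) = b_0 \left[(1 - s) - 2^t s\right]^n, \qquad
\phi = \frac{(1 - s) + 2^t s}{(1 - s) - 2^t s}
\end{equation}
the condition number is \(|\phi|^n\), and yet
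\begin{equation}\label{curbed-bound}
\frac{|p(s) - \mathtt{DeCasteljau}(p, s)|}{|p(s)|} \leq
(1 + |\phi| \gamma_3)^n - 1 = 3 n \mach |\phi| + \bigO{\mach^2}.
\end{equation}
For example, when \(n = 20\) and \(|\phi| = 10\), the bound
\eqref{general-bound} promises no correct digits in double precision and
\eqref{curbed-bound} promises thirteen. The de Casteljau algorithm spends
\(210\) additions on the coefficients here, while VS spends \(20\).

We ask whether a cheaper algorithm can satisfy \eqref{curbed-bound}, and
whether a more expensive one can improve it. We consider error bounds that
follow from the two properties of rounding used by Hermes. We call an algorithm
\emph{admissible} if none of its divisors vanishes identically when all the
coefficients are zero; the three algorithms above are admissible. Suppose that
an admissible algorithm guarantees relative error
\(\bigO{\mach |\phi|^{\kappa}}\) on \eqref{family} for infinitely many \(t\),
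where the constant may depend on \(n\) and \(t\). We prove the following.
\begin{enumerate}
\item Necessarily \(\kappa \geq 1\), whatever the cost.
\item If \(\kappa < 2\), the algorithm uses at least \(n(n + 1)/2\) additions
  and at least \(n(n + 1)/2\) multiplications. So, apart from the subtraction
  \(1 - s\), the de Casteljau algorithm has the least possible number of
  additions. The least total number of operations is
  \(n(n + 1) + \bigO{\log n}\).
\item For an integer \(1 \leq \kappa \leq n\), the least number of operations
  lies between \(n(n - \kappa)/(2\kappa)\) and
  \(\bigO{n^2 \kappa^{-1/2} \log^2 (2\kappa)}\). With \(\bigO{n}\) operations,
  \(\kappa \geq n - \bigO{n / \log n}\).
\end{enumerate}

The closest earlier result is due to Miller (\cite{Mil75}), who showed that a
strong form of stability forces \(n^3\) multiplications in a division-free
matrix product. Demmel, Dumitriu and Holtz (\cite{DDH05}) studied which
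polynomials can be evaluated accurately at all when the rounding errors are
arbitrary and independent. With independent errors \eqref{curbed-bound} is
false. It holds because many operations commit the \emph{same} error, and our
task is to count how many of them must do so. We know of no earlier superlinear
lower bound for evaluation in Bernstein form under an accuracy requirement.

Section~\ref{sec:notation} fixes the model and turns an error bound into a
divisibility condition. Section~\ref{sec:lower-bound} derives the operation
counts from this condition and shows that they are attained.
Section~\ref{sec:implications} returns to linear time algorithms and examines
the hypotheses. The appendices contain the adversary argument, the subquadratic
algorithm and the extension to simplices.

\section{Basic notation and results}\label{sec:notation}

\subsection{Floating Point Arithmetic}

A \emph{binary arithmetic} with unit round-off \(\mach\) consists of a set
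\(\F \subset \R\) with finitely many elements in \([1, 2)\) and a map
\(\operatorname{fl} : \R \to \F\) such that
\begin{enumerate}
\item[(F1)] \(\fl{x} = x\) for \(x \in \F\),
\item[(F2)] \(\fl{x} = x(1 + \delta_1) = x/(1 + \delta_2)\) with
  \(|\delta_1|, |\delta_2| \leq \mach\),
\item[(F3)] \(\fl{\pm 2^i x} = \pm 2^i \fl{x}\) for \(i \in \Z\).
\end{enumerate}
The operations \(\oplus, \ominus, \otimes, \oslash\) apply
\(\operatorname{fl}\) to the exact result. IEEE-754 rounding to nearest, with
an unbounded exponent range, is an example. The proof of \eqref{curbed-bound}
uses only (F2) and (F3). As in \cite{Hig02}, \(1 + \theta_j\) denotes a product
of at most \(j\) factors \((1 + \delta)^{\pm 1}\) with \(|\delta| \leq \mach\),
so that \(|\theta_j| \leq \gamma_j = j\mach/(1 - j\mach)\) when \(j\mach < 1\).

\subsection{Algorithms and Their Exponents}

Fix \(n \geq 1\). For \(s \in [0, 1]\) we write \(r = 1 - s\),
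\(B_{j, n}(s) = \binom{n}{j} r^{n - j} s^j\) and
\begin{equation}
p(s) = \sum_{j = 0}^n b_j B_{j, n}(s), \qquad
\widetilde{p}(s) = \sum_{j = 0}^n |b_j| B_{j, n}(s), \qquad
\cond{p, s} = \frac{\widetilde{p}(s)}{|p(s)|}.
\end{equation}

An \emph{algorithm} is a finite computation tree with inputs
\(s, b_0, \ldots, b_n\) and finitely many real constants. A \emph{value} is an
input, a constant or the result of an earlier operation. Each node applies an
arithmetic operation to two values, branches on an exact comparison of two
values, or returns a value. A \emph{path} runs from the root to a leaf. The
number of operations of an algorithm is the maximum over its paths.
Subtractions count as additions and divisions count as multiplications.

The algorithm is \emph{admissible} if every divisor, computed exactly with
\(b_0 = \cdots = b_n = 0\), is a nonzero rational function of \(s\). In
particular, every division-free algorithm is admissible.

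The family \eqref{family} has \(b_j = b_0 (-2^t)^j\) and its root is
\(s_t = 1/(1 + 2^t)\). Let \(0 \leq \kappa \leq n\). An algorithm has
\emph{exponent} \(\kappa\) if, for infinitely many \(t \in \Z\), there is a
constant \(c\) with the following property. For each \(s \neq s_t\) in some
neighborhood of \(s_t\) there is \(\mach_0 > 0\) such that the output
\(\widehat{p}\) on \eqref{family} satisfies
\begin{equation}\label{exponent}
|p(s) - \widehat{p}| \leq c \, \mach \, |\phi|^{\kappa} |p(s)|
\qquad \text{for all } b_0 \in \F,
\end{equation}
in every binary arithmetic with \(\mach \leq \mach_0\) that contains \(s\) and
the constants. Nothing is required on other inputs. The de Casteljau algorithm
has exponent \(1\) and the VS algorithm has exponent \(n\). We write
\(k = \lfloor \kappa \rfloor\) throughout.

\subsection{Symbolic Round-off}

Let \(z\) be an indeterminate, which stands for \(-2^t\), and put
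\begin{equation}
y = 1 - s + s z, \qquad K = \R(s), \qquad R = K[z, z^{-1}], \qquad
\Lambda = \left\{\pm 2^i z^a : i, a \in \Z\right\}.
\end{equation}
For \(f \in \R(s, z)\), let \(\nu(f)\) be the multiplicity of the irreducible
polynomial \(y\) in \(f\), with \(\nu(0) = \infty\). We call it the
\emph{order} of \(f\). Elements of \(R\) have non-negative order and nonzero
elements of \(K\) have order zero. As a polynomial in \(z\) over \(K\), \(y\)
has a nonzero root. So the following is a case of Haj\'os' lemma
(\cite{Haj53}; see \cite{Mat05}, Lemma 1).

\begin{lemma}\label{lem:hajos}
A nonzero \(h \in R\) contains at least \(\nu(h) + 1\) distinct powers of
\(z\).
\end{lemma}

We run an admissible algorithm symbolically along each of its paths. The inputs
are \(s\) and \(b_j = \beta z^j\), where \(\beta\) is another indeterminate,
and each operation \(v\) has its own indeterminate \(\delta_v\). Let \(P_v\) be
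the exact result of \(v\) on the symbolic values of its operands. We define the
symbolic value \(X_v\) together with a list of \emph{atoms}. At the start, the
atoms are \(\beta\), \(s\) and the nonzero constants.
\begin{enumerate}
\item If \(P_v = 0\), or \(P_v \in \Lambda A\) for an earlier atom \(A\), then
  \(v\) is \emph{exact} and \(X_v = P_v\).
\item Otherwise, if \(P_v = \lambda_v P_w\) for some \(\lambda_v \in \Lambda\)
  and some earlier leader \(w\) on the path, then \(v\) \emph{follows} \(w\)
  and \(X_v = P_v (1 + \delta_w) = \lambda_v X_w\).
\item Otherwise \(v\) is a \emph{leader}, \(\lambda_v = 1\), and
  \(X_v = P_v (1 + \delta_v)\) is a new atom.
\end{enumerate}
The leader in the second case is unique. Every nonzero value is an atom times
an element of \(\Lambda\).

By admissibility, every value has a power series expansion
\begin{equation}
X = X^{(0)} + X^{(1)} \beta + \cdots.
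\end{equation}
Here \(X^{(0)}\) is a rational function of \(s\) and \(\delta = (\delta_v)\)
that is defined at \(\delta = 0\), and \(X^{(1)}\) is a polynomial in \(z\)
with coefficients of the same kind.

\begin{theorem}\label{thm:good-path}
An admissible algorithm with exponent \(\kappa\) has a path whose output \(G\)
satisfies \(G^{(0)} = 0\), \(G^{(1)}|_{\delta = 0} = y^n\) and, for every
leader \(w\),
\begin{equation}
\nu(E_w) \geq n - k, \qquad \text{where }
E_w = \left.\frac{\partial G^{(1)}}{\partial \delta_w}\right|_{\delta = 0}.
\end{equation}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{sec:proof-details}, by building a binary
arithmetic in which the leaders commit prescribed errors.
\end{proof}

\section{Lower Bound}\label{sec:lower-bound}

We fix the path given by Theorem~\ref{thm:good-path} and count operations on
it. The first step is to extract its linear part.

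Call \(X\) a \emph{data value} if \(X^{(0)} = 0\), and call \(v\) a \emph{data
node} if \(X_v\) is a data value. The \(b_j\) and \(G\) are data values. A
follower is a data node if and only if its leader is. When \(X^{(0)} = 0\), let
\([X]\) be \(X^{(1)}\) with \(\delta_w = 0\) for every leader \(w\) that is not
a data node, and let \(g(X) = X^{(1)}|_{\delta = 0} \in R\).

\begin{lemma}\label{lem:linear}
Let \(v\) be a data node with \(X_v \neq 0\). If \(v\) is an addition, both of
its operands \(X', X''\) are data values and \([P_v] = [X'] \pm [X'']\). If
\(v\) is a multiplication, then \([P_v] = \alpha_v [X']\) for a data operand
\(X'\) and some \(\alpha_v \in K\).
\end{lemma}

\begin{proof}
By induction along the path, the constant term \(X^{(0)}\) of a value does not
involve \(\delta_w\) for any data leader \(w\). If \(P_v = X' X''\), one
factor, say \(X'\), is a data value and
\(P_v^{(1)} = X''^{(0)} X'^{(1)}\). If \(P_v = X'/X''\), then \(X'\) is a data
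value and \(P_v^{(1)} = X'^{(1)} / X''^{(0)}\). This proves the second claim.

Suppose that \(P_v = X' \pm X''\) and that the operands are not both data
values. Then \(X'^{(0)} = \mp X''^{(0)} \neq 0\). Choose atoms with
\(X' \in \Lambda A'\) and \(X'' \in \Lambda A''\); neither is \(\beta\).
Suppose that \(A' \neq A''\) and that at least one of them is the value of a
leader, and let \(w\) be the latest such leader. Then exactly one of the two
constant terms involves \(\delta_w\), which is impossible. Hence \(A' = A''\),
or both atoms are among \(s\) and the constants. In either case \(X'/X''\) does
not depend on \(\beta\), so it equals \(\mp 1\). This gives \(X_v = 0\), a
contradiction.
\end{proof}

Thus the quantities \([X_v]\) are computed by a linear circuit over \(K\) with
inputs \([b_j] = z^j\). Nodes with \(X_v = 0\) are treated as the constant
zero. A \emph{class} \(C\) is a data leader \(w\) together with its followers.
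Each node of \(C\) multiplies its result by \(1 + \delta_w\).

At \(\delta = 0\), adding a quantity to the result of a data node \(v\) changes
the output of the circuit by \(\mu_v\) times that quantity, for some
\(\mu_v \in K\). For a class \(C\) with leader \(w\), put
\begin{equation}
g_C = g(X_w), \qquad h_C = \sum_{v \in C} \mu_v \lambda_v \in R.
\end{equation}
The chain rule gives \(E_w = \sum_{v \in C} \mu_v g(X_v) = g_C h_C\). Each node
of \(C\) contributes one power of \(z\) to \(h_C\). So
Theorem~\ref{thm:good-path} and Lemma~\ref{lem:hajos} give
\begin{equation}\label{class-size}
\nu(g_C) + \nu(h_C) \geq n - k, \qquad
|C| \geq \nu(h_C) + 1 \quad \text{if } h_C \neq 0.
\end{equation}

A class of low order must therefore be large, unless \(h_C = 0\). We need to
find many classes of low order with \(h_C \neq 0\), and we find them by testing
the circuit against maps that are not linear over \(K\). A \emph{probe} is any
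map \(\psi : R \to \R(s, z)\) with \(\psi(\lambda g) = \lambda \psi(g)\) for
all \(\lambda \in \Lambda\). In particular \(\psi(0) = 0\). In the notation of
Lemma~\ref{lem:linear}, with \(g' = g(X')\) and \(g'' = g(X'')\), the
\emph{defect} of \(v\) is
\begin{equation}
D_v = \begin{cases}
\psi(g' \pm g'') - \psi(g') \mp \psi(g'') & \text{for an addition,} \\
\psi(\alpha_v g') - \alpha_v \psi(g') & \text{for a multiplication.}
\end{cases}
\end{equation}
We set \(D_v = 0\) if \(X_v = 0\), and we write \(D_C\) for the defect of the
leader of \(C\).

\begin{lemma}\label{lem:probe}
For every probe, exact nodes have defect zero, \(D_v = \lambda_v D_C\) for
\(v \in C\), and
\begin{equation}\label{balance}
\psi(y^n) - y^n \psi(1) = \sum_C h_C D_C.
\end{equation}
\end{lemma}

\begin{proof}
Consider the nonzero elements \([A]\), where \(A\) is a data atom. The first is
\([\beta] = 1\). Each later one has the form \((1 + \delta_w)[P_w]\), so it
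involves a variable that the earlier ones do not. Hence they are linearly
independent over \(\R(s, z)\), and there is an \(\R(s, z)\)-linear map \(\Psi\)
on their span with \(\Psi[A] = \psi(g(A))\). This equation also holds when
\([A] = 0\). Since \(\psi\) commutes with \(\Lambda\), we have
\(\Psi[X] = \psi(g(X))\) for every data value \(X\). By
Lemma~\ref{lem:linear},
\begin{equation}
D_v = \Psi\left([X_v] - [P_v]\right).
\end{equation}
This vanishes at an exact node. If \(v\) follows \(w\), then
\(X_v - P_v = \lambda_v (X_w - P_w)\), so \(D_v = \lambda_v D_w\).

The quantities \(\psi(g(X_v))\) obey the recurrences of the circuit at
\(\delta = 0\), with inputs \(z^j \psi(1)\) and with \(D_v\) added at node
\(v\). By linearity the output \(\psi(y^n)\) equals
\(y^n \psi(1) + \sum_v \mu_v D_v\). Grouping the sum by classes gives
\eqref{balance}.
\end{proof}

A class may contain both additions and multiplications. However, the lemma
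shows that if \(D_C \neq 0\), then every node of \(C\) has nonzero defect.

\subsection{Multiplications}

\begin{theorem}\label{thm:multiplications}
If an admissible algorithm has exponent \(\kappa\), then \(\kappa \geq 1\) and
the number of multiplications is at least
\begin{equation}\label{mult-count}
\sum_{i = 1}^{\lfloor n/k \rfloor} (n - ik + 1) \geq \frac{n(n - k)}{2k}.
\end{equation}
For \(\kappa < 2\) the sum is \(n(n + 1)/2\).
\end{theorem}

\begin{proof}
Since \(s = (y - 1)/(z - 1)\), every \(g \in R\) has a Taylor expansion
\(\sum_{i \geq 0} c_i(z) y^i\) with \(c_i \in \R(z)\). Fix
\(1 \leq m \leq n\) and define
\begin{equation}
\psi(g) = \sum_{i < m} c_i(z) y^i.
\end{equation}
This map is \(\R(z)\)-linear, so it is a probe and additions have defect zero.
Also \(\psi(1) = 1\) and \(\psi(y^n) = 0\). By \eqref{balance}, some class
\(C\) has
\begin{equation}\label{witness}
\nu(h_C) + \nu(D_C) \leq n.
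\end{equation}
In particular \(h_C \neq 0\) and \(D_C \neq 0\), so \(C\) consists of
multiplications. At its leader we have \(g_C = \alpha g'\) and
\begin{equation}
D_C = \left[\psi(\alpha g') - \alpha g'\right]
  - \alpha \left[\psi(g') - g'\right],
\end{equation}
so \(\nu(D_C) \geq m\). The defect would vanish if \(\alpha = 0\) or
\(\nu(g') \geq m\). Hence \(\nu(g_C) \leq m - 1\). Combining
\eqref{class-size} and \eqref{witness},
\begin{equation}
n - m - k + 1 \leq \nu(h_C) \leq n - m.
\end{equation}
This forces \(k \geq 1\).

Now take \(m = (i - 1)k + 1\) for \(i = 1, \ldots, \lfloor n/k \rfloor\). The
ranges for \(\nu(h_C)\) are disjoint, so the classes are distinct. By
\eqref{class-size} the \(i\)th class has at least \(n - ik + 1\) nodes.
Finally, if \(e\) is the remainder of \(n\) modulo \(k\), then
\(\sum_i (n - ik) = [n(n - k) + e(k - e)]/(2k)\), which gives the inequality in
\eqref{mult-count}.
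\end{proof}

\subsection{Additions}

To count additions we need probes that commute with multiplication by \(K\).
Fix \(1 \leq m \leq n\). The group
\(\Gamma = \{\alpha z^a : \alpha \in K \setminus \{0\}, a \in \Z\}\) acts on
the residues modulo \(y^{m + 1}\) of the elements of \(R\) of order less than
\(m\). The action is free. Indeed, if \(\omega g \equiv g\) with
\(\nu(g) < m\), then \(\nu(\omega - 1) \geq 2\), and Lemma~\ref{lem:hajos}
gives \(\omega = 1\).

For each orbit \(o\) choose \(a_o \in R\) with residue in \(o\). Label the
orbit of \(1\) by \(1\) and take \(a_1 = 1\). For any family \(x = (x_o)\) in
\(\R(s, z)\), define
\begin{equation}\label{orbit-probe}
\psi_x(g) = \begin{cases}
\omega x_o & \text{if } g \equiv \omega a_o \pmod{y^{m + 1}}
  \text{ with } \omega \in \Gamma, \\
0 & \text{if } \nu(g) \geq m.
\end{cases}
\end{equation}
This is well defined because the action is free. The map \(\psi_x\) commutes
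with \(\Gamma\) and depends only on the residue of \(g\) modulo \(y^{m + 1}\).
Also \(\psi_x(1) = x_1\) and \(\psi_x(y^n) = 0\). Call \(g'\), \(g''\) and
\(g' \pm g''\) the three \emph{terms} of an addition. We use three facts.
\begin{enumerate}
\item[(P1)] Multiplications have defect zero.
\item[(P2)] An addition with a term of order greater than \(m\) has defect
  zero. That term is sent to zero, and the other two are congruent up to sign.
\item[(P3)] For \(x = a\), the difference \(\psi_a(g) - g\) has order \(m\) if
  \(\nu(g) = m\), and order greater than \(m\) otherwise. The defect of an
  addition is a signed sum of these differences over its three terms.
\end{enumerate}

\begin{theorem}\label{thm:additions}
An admissible algorithm with exponent \(\kappa < 2\) uses at least
\(n(n + 1)/2\) additions.
\end{theorem}

\begin{proof}
Here \(k = 1\). Fix \(m\) and use the probe \(\psi_a\). Let \(C\) be a class
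with \(D_C \neq 0\). By (P1) it consists of additions. By (P2) the three terms
of its leader have order at most \(m\). They do not all have order \(m\), since
\(\psi_a\) would then vanish on each. The least of the three orders is attained
at least twice, so there are two cases.

If all three orders are less than \(m\), then \(\nu(D_C) \geq m + 1\) by (P3)
and \(\nu(h_C) \geq n - m\) by \eqref{class-size}. So \(h_C D_C\) has order
greater than \(n\).

Otherwise exactly one term has order \(m\). Then \(\nu(D_C) = m\) and
\(\nu(h_C) \geq n - m - 1\). Let \(\mathcal{A}_m\) be the set of classes in
this second case. Since \(m\) is the largest order among the terms of the
leader, the sets \(\mathcal{A}_1, \ldots, \mathcal{A}_n\) are disjoint. By
\eqref{balance},
\begin{equation}\label{rank-sum}
\sum_{C \in \mathcal{A}_m} h_C D_C \equiv -y^n \pmod{y^{n + 1}}.
\end{equation}

If some \(C \in \mathcal{A}_m\) has \(\nu(h_C) = n - m\), then
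\(|C| \geq n - m + 1\). If not, each summand in \eqref{rank-sum} has order
\(n - 1\) or order greater than \(n\). The sum has order \(n\), so at least two
summands have order \(n - 1\). These two classes have
\(\nu(h_C) = n - m - 1 \geq 0\), and together they have at least
\(2(n - m) \geq n - m + 1\) nodes. In both cases \(\mathcal{A}_m\) accounts for
\(n - m + 1\) additions. Summing over \(m\) gives the result.
\end{proof}

\subsection{Attaining the Bounds}

The de Casteljau algorithm uses \(n(n + 1)/2 + 1\) additions and \(n(n + 1)\)
multiplications. The substitution \(\sigma = s/r\) from \cite{SV86} removes
half of the multiplications. Let \(\mathtt{Pow}(x, n)\) denote powering by
repeated squaring. It takes at most \(2 \log_2 n\) multiplications and returns
\(x^n (1 + \theta_{n - 1})\).

\begin{algorithm}[H]
\caption{\textit{Scaled de Casteljau algorithm, for \(0 \leq s < 1\).}}
\label{alg:scaled}
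\begin{algorithmic}
\Function{\(\mathtt{result} = \mathtt{Scaled}\)}{$b, s$}
  \State \(\widehat{r} = 1 \ominus s\), \quad
    \(\widehat{\sigma} = s \oslash \widehat{r}\), \quad
    \(\widehat{b}_j^{(n)} = b_j\) for \(j = 0, \ldots, n\)
  \For{\(i = n - 1, \ldots, 0\)}
    \For{\(j = 0, \ldots, i\)}
      \State \(\widehat{b}_j^{(i)} = \widehat{b}_j^{(i + 1)} \oplus
        \left(\widehat{\sigma} \otimes \widehat{b}_{j + 1}^{(i + 1)}\right)\)
    \EndFor
  \EndFor
  \State \(\mathtt{result} = \mathtt{Pow}(\widehat{r}, n) \otimes
    \widehat{b}_0^{(0)}\)
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:optimal}
Algorithm~\ref{alg:scaled} has absolute error at most
\(\gamma_{6n} \widetilde{p}(s)\) for every \(p\), and relative error at most
\((1 + |\phi| \gamma_6)^n - 1\) on \eqref{family}. The least number of
operations in an admissible algorithm with exponent \(1\) lies between
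\(n(n + 1)\) and \(n(n + 1) + 2 \log_2 n + 3\).
\end{theorem}

\begin{proof}
Each step gives
\begin{equation}
\widehat{b}_j^{(i)} = \widehat{b}_j^{(i + 1)} (1 + \theta_1) +
\sigma \widehat{b}_{j + 1}^{(i + 1)} (1 + \theta_4),
\end{equation}
and the last line multiplies by \(r^n (1 + \theta_{2n})\). Expanding the
recurrence gives the first bound.

On \eqref{family}, (F3) and induction give
\(\widehat{b}_{j + 1}^{(i)} = -2^t \widehat{b}_j^{(i)}\), as in \cite{Her18a}.
Assign a factor \(r(1 + \theta_2)\) from the last line to each step. The result
is then \(b_0\) times \(n\) factors of the form
\(r(1 + \theta_3) - 2^t s (1 + \theta_6)\). Each has relative error at most
\(|\phi| \gamma_6\) as an approximation to \(r - 2^t s\), which gives the
second bound.

The algorithm is admissible and has the stated number of operations. The lower
bound follows from Theorems~\ref{thm:multiplications} and~\ref{thm:additions},
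which count operations on the same path.
\end{proof}

\section{Implications}\label{sec:implications}

Delgado and Pe\~na (\cite{DP15}) found the de Casteljau algorithm to be much
more accurate than VS on \((s - 1/2)^{20}\). Hermes traced this to
\eqref{curbed-bound} and argued that the test favors one algorithm unfairly.
One might hope to reorganize a linear time method so that it has the same
advantage on the whole family. The next result shows that an admissible method
with linear cost can guarantee almost none of it.

\begin{theorem}\label{thm:linear-time}
Suppose that an admissible algorithm has exponent \(\kappa\) and that
\(q = n - k \geq 2\). Then it uses at least \((q/2) \log_3 (q/2)\) additions.
In particular, with \(\bigO{n}\) additions,
\(\kappa \geq n - \bigO{n / \log n}\), so that
\(|\phi|^{\kappa} \geq \cond{p, s}^{1 - \bigO{1/\log n}}\).
\end{theorem}

\begin{proof}
Use the probes \eqref{orbit-probe} with \(m = \lfloor q/2 \rfloor\). The defect
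of a class is a linear form \(D_C(x)\). Let \(N\) be the number of classes for
which \(h_C \neq 0\) and this form is nonzero. By (P1) and (P2), each of them
consists of additions and has \(\nu(g_C) \leq m\). By \eqref{class-size}, each
has more than \(q/2\) nodes.

By \eqref{balance}, \(-y^n x_1 = \sum_C h_C D_C(x)\) for all \(x\). So the form
\(x_1\) lies in the span of these \(N\) forms over \(\R(s, z)\). Choose a basis
\(D_1, \ldots, D_e\) from among them, and a nonzero \(e \times e\) minor
\(\Delta \in R\) of its coefficient matrix. Cramer's rule gives
\begin{equation}
\Delta \, x_1 = \sum_{i = 1}^e c_i D_i(x) \qquad \text{with } c_i \in R.
\end{equation}
Setting \(x = a\) and using (P3), we get \(\nu(\Delta) \geq m\). Each \(D_i\)
is a sum of at most three expressions \(\omega x_o\) with
\(\omega \in \Gamma\). Since the determinant is linear in each row, \(\Delta\)
contains at most \(3^e\) powers of \(z\). Lemma~\ref{lem:hajos} now gives
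\(3^N \geq 3^e \geq m + 1 > q/2\).
\end{proof}

Between linear and quadratic cost, accuracy can be traded for speed.

\begin{theorem}\label{thm:blocked}
For all integers \(1 \leq k \leq n\) there is an admissible algorithm with
exponent \(k\) that uses \(\bigO{n^2 k^{-1/2} \log^2 (2k)}\) operations. In
exact arithmetic it evaluates every polynomial of degree \(n\) on \([0, 1)\).
\end{theorem}

\begin{proof}
The algorithm is constructed in Appendix~\ref{sec:blocked}.
\end{proof}

Together with Theorem~\ref{thm:multiplications}, this shows that admissible
algorithms with exponents \(k(n)\) and cost \(o(n^2)\) exist if and only if
\(k(n) \to \infty\). We have not determined the exact dependence on \(k\). We
also make no claim that the constant \(c\) for this algorithm is small enough
for practical use.

The restriction on divisors cannot be dropped. In exact arithmetic, dividing by
the inputs saves at most a constant factor in the computation of linear forms
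(\cite{Str73}). Here one such division lowers the cost from quadratic to
linear.

\begin{theorem}\label{thm:one-division}
There is an algorithm with \(\bigO{n}\) operations, which divides by a
coefficient at most once, with the following properties. Its absolute error is
at most \(\gamma_{6n} \widetilde{p}(s)\) for every \(p\). If
\(p(s) = b_0 [(1 - s) + \rho s]^n\) has coefficients in \(\F\), for any
\(\rho\), its relative error is at most
\(\left(1 + \gamma_4 \cond{p, s}^{1/n}\right)^n - 1\).
\end{theorem}

\begin{proof}
Test whether \(b_0 \neq 0\) and \(b_0 \otimes b_{j + 1} = b_1 \otimes b_j\) for
all \(j < n\). If the test fails, run VS with the binomial coefficients as
constants. Its error is at most \(\gamma_{6n} \widetilde{p}(s)\)
(\cite{Her18a}, Theorem B.1). If the test passes, put \(\rho = b_1 / b_0\) and
return
\begin{equation}\label{shortcut}
b_0 \otimes \mathtt{Pow}\left((1 \ominus s) \oplus
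  \left[(b_1 \oslash b_0) \otimes s\right], n\right) =
b_0 \left[r(1 + \theta_2) + \rho s (1 + \theta_3)\right]^n (1 + \theta_n).
\end{equation}
The test implies \(b_0 \rho^j = b_j (1 + \theta_{2j})\). So \eqref{shortcut}
equals \(\sum_j b_j B_{j, n}(s) (1 + \theta_{3n + 3j})\), which gives the first
bound. If \(b_j = b_0 \rho^j\) exactly and \(b_0 \neq 0\), the test passes
because equal products are rounded equally. Then \eqref{shortcut} is \(b_0\)
times \(n\) factors \(r(1 + \theta_3) + \rho s (1 + \theta_4)\). Since
\(\cond{p, s}^{1/n} = (r + |\rho| s)/|r + \rho s|\), the second bound follows.
\end{proof}

It is also essential that there be infinitely many \(t\). For a finite list of
exponents, an algorithm can test for each ratio \(-2^t\) in turn and needs no
division. Finally, our lower bounds concern guarantees that hold in
\emph{every} binary arithmetic. In the arithmetic built in
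Appendix~\ref{sec:proof-details}, the significands need not be equally spaced
and rounding need not be monotone. So the bounds do not apply to analyses that
use further properties of IEEE-754 arithmetic, such as the error-free
transformations behind the compensated de Casteljau algorithms
(\cite{JLCS10, Her18b}).

\section{Acknowledgements}

The family \eqref{family} and the argument that rounding preserves its ratios
are due to Hermes (\cite{Her18a}). Treating rounding errors as indeterminates
in a lower bound follows \cite{Mil75} and \cite{DDH05}. Passing to the linear
part of a computation by a power series is Strassen's idea (\cite{Str73}).
Appendix~\ref{sec:blocked} adapts the baby-step giant-step method for
hypergeometric sums (\cite{CC88}).

\appendix

\section{Proof Details}\label{sec:proof-details}

Fix an admissible algorithm. Call a tuple of real numbers \emph{generic} if it
is algebraically independent over the field generated by the constants of the
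algorithm. That field is countable, so almost every extension of a generic
tuple is generic. We first show that the symbolic run can be realized.

\begin{lemma}\label{lem:realize}
For all but finitely many \(t \in \Z\) the following holds. Let \(z = -2^t\),
let \(0 < \mach \leq 1\), and let \((\beta, s, \delta)\) be generic with
\(|\delta_v| \leq \mach/2\) for all \(v\). Then there is a binary arithmetic
with unit round-off \(\mach\), containing \(\beta\), \(s\) and the constants,
in which the values computed from \(b_j = \beta z^j\) are the symbolic values
along some path.
\end{lemma}

\begin{proof}
Consider the finitely many quotients \(Q = P_w / A\) and \(Q = P_w / P_{w'}\),
where \(w \neq w'\) are leaders and \(A\) is an atom, all on one path. None of
them lies in \(\Lambda\). This is part of the definition of a leader, except
when \(A = X_v\) with \(v\) equal to or later than \(w\). In that case \(A\)
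involves \(\delta_v\) and \(P_w\) does not.

Discard the finitely many \(t\) for which the numerator or denominator of an
atom, or of some \(P_w\), vanishes identically at \(z = -2^t\). We claim that
each \(Q\) becomes a constant of the form \(\pm 2^i\) for only finitely many
\(t\). Suppose that this happens infinitely often. The partial derivatives of
\(Q\) in the other variables then vanish for infinitely many \(z\), so
\(Q \in \R(z)\). Take a sequence of such \(t\) tending to \(+\infty\) or to
\(-\infty\). Along it, \(Q / z^a\) tends to a nonzero limit for some
\(a \in \Z\). A sequence of signed powers of two with a nonzero limit is
eventually constant. So the rational function \(Q / z^a\) is identically a
signed power of two, contradicting \(Q \notin \Lambda\). Discard these \(t\) as
well.

Now evaluate the symbolic values at \((\beta, s, \delta)\), and follow the path
selected by comparing these numbers. By genericity, the atoms and the \(P_w\)
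are nonzero and no \(Q\) takes a value \(\pm 2^i\).

Let \(\F_0\) be a standard binary floating point system with unbounded exponent
range and unit round-off at most \(\mach\). Let \(\operatorname{RN}\) be
rounding to nearest in \(\F_0\), with ties to even. Choose \(\chi > 0\) so that
\(\chi \F_0\) contains no \(P_w\). With \(A\) and \(w\) ranging over the atoms
and leaders of the path, put
\(\F = \chi \F_0 \cup \{\pm 2^i A : i \in \Z\}\) and
\begin{equation}
\fl{x} = \begin{cases}
x & \text{if } x \in \F, \\
x (1 + \delta_w) & \text{if } x = \pm 2^i P_w, \\
\chi \operatorname{RN}(x / \chi) & \text{otherwise.}
\end{cases}
\end{equation}
The first two cases are disjoint, and in the second the leader \(w\) is unique
and \(\fl{x} = \pm 2^i X_w \in \F\). Properties (F1) and (F3) hold by
construction. Property (F2) holds because \(|\delta_w| \leq \mach/2\) and
\(|\delta_w / (1 + \delta_w)| \leq \mach\). Finally, \(\fl{P_v} = X_v\) at
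exact nodes, at followers and at leaders. By induction the algorithm takes the
chosen path and computes its symbolic values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good-path}]
Let \(N\) be the number of paths and suppose that none has the stated
properties. Orders are integers, so \(\nu(E_w) < n - k\) implies
\(\nu(E_w) < n - \kappa\). Assign to each path the first of the following types
that applies.
\begin{enumerate}
\item[(a)] \(G^{(0)} \neq 0\).
\item[(b)] \(G^{(1)}|_{\delta = 0} - y^n \neq 0\).
\item[(c)] For some leader \(w\), \(E_w = y^e H\) with \(e < n - \kappa\),
  \(H \in K[z]\) and \(\nu(H) = 0\).
\end{enumerate}
In type (c), substituting the root \(z = 1 - 1/s\) of \(y\) into \(H\) gives a
nonzero rational function of \(s\). So for all but finitely many \(t\), \(H\)
is continuous and nonzero at \((s, z) = (s_t, -2^t)\).

Fix a \(t\) from the definition of exponent such that this holds for every path
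of type (c), the differences in (b) remain nonzero functions of \(s\) at
\(z = -2^t\), and Lemma~\ref{lem:realize} applies. From now on \(z = -2^t\).
Near \(s_t\), the right side of \eqref{exponent} is at most
\(\varepsilon \mach |b_0|\), where \(\varepsilon = c' |y|^{n - \kappa}\) and
\(c' > 0\) does not depend on \(s\). Choose a generic \(s\) so close to \(s_t\)
that
\begin{equation}
|E_w| > 4 N \varepsilon
\end{equation}
for the chosen leader on every path of type (c).

Draw the \(\delta_v\) independently and uniformly from
\([-\mach/2, \mach/2]\), and consider the event
\begin{equation}\label{small-event}
\left|G^{(1)} - y^n\right| \leq \varepsilon \mach.
\end{equation}
For a path of type (b) it is empty once \(\mach\) is small. For a path of type
(c) we have \(G^{(1)} - y^n = \sum_v E_v \delta_v + \bigO{\mach^2}\), summed
over the leaders. Given the other variables, \eqref{small-event} confines
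\(\delta_w\) to an interval of length
\(2 \varepsilon \mach / |E_w| + \bigO{\mach^2}\). So its probability is at most
\(1/(2N) + \bigO{\mach}\).

Fix \(\mach \leq \min(1, \mach_0)\) so small that all these probabilities are
less than \(1/N\). There is then a \(\delta\), with \((s, \delta)\) generic,
for which \eqref{small-event} fails on every path of type (b) or (c). By
genericity, \(G^{(0)}\) is a nonzero number on every path of type (a). Since
\(G = G^{(0)} + G^{(1)} \beta + \bigO{\beta^2}\), every path satisfies
\begin{equation}
\left|G - \beta y^n\right| > \varepsilon \mach |\beta|
\end{equation}
for all small \(\beta \neq 0\). Choose such a \(\beta\) with
\((\beta, s, \delta)\) generic. Lemma~\ref{lem:realize} gives a binary
arithmetic in which \eqref{exponent} fails at \(b_0 = \beta\). This is a
contradiction.
\end{proof}

\section{Blocked Algorithm}\label{sec:blocked}

\begin{proof}[Proof of Theorem~\ref{thm:blocked}]
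For \(k \leq 2\) use Algorithm~\ref{alg:scaled}. Otherwise let
\(L = \lfloor \sqrt{k + 1} \rfloor \geq 2\) and \(\ell = L^2 - 1 \leq k\). We
carry out \(\ell\) steps of Algorithm~\ref{alg:scaled} at a time.

We first show that the matrix
\(W = \left[\binom{\ell}{aL + i}\right]_{0 \leq a, i < L}\) can be applied to a
vector \(f\) with \(\bigO{L \log^2 L}\) additions and multiplications by real
constants. For an interval \(I\) of indices put
\begin{equation}
Q_I(\xi) = \sum_{i \in I} f_i
  \prod_{j \in I,\, j < i} (\ell - \xi - j)
  \prod_{j \in I,\, j > i} (\xi + j).
\end{equation}
For \(I = \{0, \ldots, L - 1\}\) and \(\xi = aL\), cancelling factorials gives
\begin{equation}
(W f)_a = \frac{\ell!}{(\xi + L - 1)! \, (\ell - \xi)!} \, Q_I(\xi).
\end{equation}
If an interval \(I\) is split into a lower half \(I_1\) and an upper half
\(I_2\), then
\begin{equation}
Q_I = Q_{I_1} \prod_{j \in I_2} (\xi + j) +
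  Q_{I_2} \prod_{j \in I_1} (\ell - \xi - j).
\end{equation}
Polynomials of degree at most \(L\) can be multiplied in \(\bigO{L \log L}\)
operations by the FFT, and evaluated at \(L\) points in \(\bigO{L \log^2 L}\)
operations (\cite{GG13}, Chapters 8--10). When one factor and the points are
fixed, both procedures are linear with precomputed constants. So the recursion
and the evaluation at the points \(aL\) have the claimed cost.

Compute \(\sigma = s/r\) and its powers up to \(\sigma^{\ell}\). A \emph{block
step} takes an array \(x_0, \ldots, x_N\) with \(N \geq \ell\) and forms
\begin{align}
\left(Y_{j, a}\right)_{a < L} &= W \left(\sigma^i x_{j + i}\right)_{i < L}
  && \text{for } 0 \leq j \leq N - L + 1, \\
x'_j &= \sum_{a < L} \sigma^{aL} Y_{j + aL, a}
  && \text{for } 0 \leq j \leq N - \ell.
\end{align}
In exact arithmetic
\(x'_j = \sum_{i = 0}^{\ell} \binom{\ell}{i} \sigma^i x_{j + i}\). The step
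costs \(\bigO{n L \log^2 L}\) operations. Starting from \(b\), apply
\(\lfloor n/\ell \rfloor\) block steps. This leaves an array
\(x_0, \ldots, x_N\) with \(N < \ell\), and we return
\(r^n \sum_i \binom{N}{i} \sigma^i x_i\). In exact arithmetic this is \(p(s)\).
The total cost is \(\bigO{n^2 L^{-1} \log^2 L}\), and the only divisor is
\(1 - s\).

Each \(x'_j\) is obtained from \(x_j, \ldots, x_{j + \ell}\) by the same
sequence of additions and multiplications by scalars. So by (F3), if the
computed array satisfies \(\widehat{x}_{j + 1} = z \widehat{x}_j\) with
\(z = -2^t\), the next computed array does too. By (F2),
\begin{equation}
\widehat{x}'_0 = \widehat{x}_0 \left[(1 + \sigma z)^{\ell} +
  \bigO{\mach}\right]
= \widehat{x}_0 \, (y/r)^{\ell} \left[1 + \bigO{\mach |\phi|^{\ell}}\right],
\end{equation}
uniformly for \(s\) near \(s_t\). The final sum satisfies the same estimate
with \(N\) in place of \(\ell\). Multiplying these factors gives
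\eqref{exponent} with \(\kappa = k\) as soon as \(\mach |\phi|^k\) is small.
\end{proof}

\section{Simplices}\label{sec:simplices}

Let \(s = (s_1, \ldots, s_d)\) and \(r = 1 - s_1 - \cdots - s_d\). With
multi-indices \(j\), the Bernstein form on the simplex is
\begin{equation}
p(s) = \sum_{|j| \leq n} b_j \frac{n!}{j! \, (n - |j|)!} \, r^{n - |j|} s^j.
\end{equation}
The analogue of \eqref{family} has \(b_j = b_0 z^j\) with \(z_i = -2^{t_i}\).
Then \(p = b_0 y^n\), where \(y = r + \sum_i s_i z_i\), and we put
\(\phi = (r + \sum_i s_i |z_i|)/y\). Admissibility is defined as before. Call
an algorithm \emph{curbed} if for every \(t \in \Z^d\) there is a constant
\(c\) such that \eqref{exponent} holds with \(\kappa = 1\) at every interior
point \(s\) with \(y \neq 0\). As before, it must hold in every binary
arithmetic that contains \(s\) and the constants and has
\(\mach \leq \mach_0(s, t)\).

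\begin{theorem}
The least number of multiplications in an admissible curbed algorithm on the
\(d\)-simplex lies between \(d \binom{n + d}{d + 1}\) and
\(d \binom{n + d}{d + 1} + d + 2 \log_2 n + 1\).
\end{theorem}

\begin{proof}
For the upper bound, form \(\sigma_i = s_i / r\), apply
\(b_j \leftarrow b_j + \sum_i \sigma_i b_{j + e_i}\) for \(n\) rounds, and
multiply by \(r^n\). Here \(e_i\) is the \(i\)th unit vector. There are
\(\binom{n + d}{d + 1}\) updates, each with \(d\) multiplications. By (F3) the
ratios \(z_i\) survive each round. So the result is \(b_0\) times \(n\) factors
\(y + \bigO{\mach}\), with constants independent of \(s\), and the algorithm is
curbed.

For the lower bound take \(K = \R(s_1, \ldots, s_d)\), let \(R\) be the ring of
Laurent polynomials in \(z_1, \ldots, z_d\) over \(K\), and let
\(\Lambda = \{\pm 2^i z^a : i \in \Z, a \in \Z^d\}\). The symbolic run and
Lemmas~\ref{lem:linear} and~\ref{lem:probe} are unchanged. Three steps need to
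be adapted.

\medskip\noindent\emph{The choice of \(t\) and \(s\) in
Appendix~\ref{sec:proof-details}.}
Take \(t_i = M^{i - 1} \tau\) with \(M\) large and odd. Then
\(z_i = \zeta^{M^{i - 1}}\) with \(\zeta = -2^{\tau}\). This substitution is
injective on polynomials of degree less than \(M\) in each \(z_i\), so it keeps
any given finite set of nonzero rational functions defined and nonzero. Suppose
that it sends one of the quotients \(Q = Q_1 / Q_2\), with \(Q_1, Q_2\)
polynomials, to \(\pm 2^i \zeta^a\). Comparing highest powers of \(\zeta\)
gives monomials \(z^{a_1}\) of \(Q_1\) and \(z^{a_2}\) of \(Q_2\) such that
\(z^{a_2} Q_1 \mp 2^i z^{a_1} Q_2\) is sent to zero. For large \(M\) this gives
\(Q \in \Lambda\), which is false. So the proof of Lemma~\ref{lem:realize}
applies with \(\zeta, \tau\) in place of \(z, t\).

In type (c), the numerator and denominator of \(H\) stay nonzero when \(s_1\)
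is eliminated using \(y = 0\). For large \(M\) and all but finitely many
\(\tau\), this remains true after substituting for \(z\). The hyperplane
\(y = 0\) meets the interior of the simplex, so it contains an interior point
at which every \(H\) is continuous and nonzero. Use this point in place of
\(s_t\). Theorem~\ref{thm:good-path} follows, and so
\(\nu(g_C) + \nu(h_C) \geq n - 1\) for every class.

\medskip\noindent\emph{The size of a class.}
We claim that a nonzero \(h \in R\) of order \(e\) has at least
\(\binom{e + d}{d}\) monomials. Let
\(\vartheta_i = z_i \, \partial / \partial z_i\). Let \(f\) be a nonzero
polynomial over \(K\) in \(d\) variables, of degree \(j \leq e\) and with
leading form \(f_j\). By the product rule,
\begin{equation}
f(\vartheta) h \equiv \frac{e!}{(e - j)!} \,
  f_j(s_1 z_1, \ldots, s_d z_d) \, \frac{h}{y^j} \pmod{y^{e - j + 1}}.
\end{equation}
The polynomial \(y\) is not homogeneous in \(z\), so it divides no nonzero
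homogeneous polynomial. Hence \(f(\vartheta) h \neq 0\). Thus
\(f \mapsto f(\vartheta) h\) embeds a space of dimension \(\binom{e + d}{d}\)
in the span of the monomials of \(h\), which proves the claim.

\medskip\noindent\emph{The number of classes.}
Fix \(1 \leq m \leq n\). Let \(\mathcal{M}_m\) be the set of classes that
consist of multiplications and have \(\nu(h_C) = n - m\). Suppose that
\(|\mathcal{M}_m| < d\). Then some nonzero derivation
\(\partial = \sum_i c_i \, \partial/\partial s_i\), with \(c_i \in K\), kills
the multipliers \(\alpha_w\) of all their leaders. The polynomial
\(\partial y = \sum_i c_i (z_i - 1)\) has degree one in \(z\) and vanishes at
\(z = (1, \ldots, 1)\), where \(y = 1\). So \(\nu(\partial y) = 0\).

Put \(T = (y / \partial y) \, \partial\). Then \(T y^i = i y^i\), and \(T - i\)
maps elements of order at least \(i\) to elements of order at least \(i + 1\).
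Choose a real polynomial \(V\) with \(V(i) = 1\) for \(i = 0, \ldots, m - 1\)
and \(V(i) = 0\) for \(i = m, \ldots, n\), and let \(\psi = V(T)\). This map is
additive and commutes with multiplication by anything that \(\partial\) kills.
So it is a probe, and additions and the classes in \(\mathcal{M}_m\) have
defect zero. Also \(\psi(1) = 1\) and \(\psi(y^n) = 0\). Since \(V - 1\)
vanishes at \(0, \ldots, m - 1\), we have \(\nu(\psi(g) - g) \geq m\) for all
\(g \in R\). Since \(V\) vanishes at \(m, \ldots, n\), we have
\(\nu(\psi(g)) > n\) whenever \(\nu(g) \geq m\).

By \eqref{balance}, some class has \(\nu(h_C) + \nu(D_C) \leq n\). It consists
of multiplications and is not in \(\mathcal{M}_m\). The two estimates on
\(\psi\) give \(\nu(D_C) \geq m\) and \(\nu(g_C) \leq m - 1\). Hence
\(\nu(h_C) = n - m\) and \(C \in \mathcal{M}_m\), a contradiction.

So \(|\mathcal{M}_m| \geq d\) for every \(m\), and the number of
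multiplications is at least
\begin{equation}
d \sum_{m = 1}^n \binom{n - m + d}{d} = d \binom{n + d}{d + 1}. \qedhere
\end{equation}
\end{proof}

\end{document}
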